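# RANDOMIZATION DOES NOT HELP MAINTAINING A MINIMUM SPANNING TREE UNDER UNCERTAINTY WHEN EDGES ARRIVE IN ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge weights of a graph lie in known uncertainty intervals, and a minimum spanning tree must be verified by querying exact weights. Megow, Meißner, and Skutella beat the optimal deterministic competitive ratio 2 with a randomized algorithm of ratio $1+1/\sqrt2$. It inserts the edges in a sorted order and verifies a tree after every insertion. We study the incremental problem in which the order is prescribed, and both the algorithm and the optimum must verify every prefix. Our main result is that no randomized algorithm has ratio below 2 for arbitrary orders. This is tight. It holds for uniform query costs, even if all uncertain edges are present from the start and only edges of weight zero arrive later. For edges sorted by lower limit and non-uniform costs, the optimal ratio is exactly $1+\sqrt{(1+\kappa)/2}$, where $\kappa$ is the collision probability of the random seed. We also show that no core procedure improves on $1+1/\sqrt2$ within the framework of Megow et al., even with uniform costs and unlimited lookahead.

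**Key words.** Online Algorithms, Explorable Uncertainty, Minimum Spanning Tree, Lower Bounds, Ramsey Theory

**AMS subject classifications.** 68W20, 68W27, 68Q17, 05D10

## 1. Introduction.

Link weights in a network are often known only as estimates, and an exact measurement has a price. In the minimum spanning tree (MST) problem under uncertainty, we look for a cheap set of measurements, called queries, that proves some spanning tree to be minimal. Deterministic algorithms can guarantee twice the optimal query cost and no less [3]. Megow, Meißner, and Skutella [10] showed that randomization reduces this factor to $1+1/\sqrt2\approx1.707$.

Their algorithm is incremental. It adds one edge to a verified tree, queries until a heaviest edge of the new cycle is known, and deletes that edge. This is also what a growing network requires, where a verified tree is needed after each new link. But the algorithm chooses its own order of insertion, namely by increasing lower limit. We ask how much it owes to this order, and whether the order can be put to better use.

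**Related work.** Query models for uncertain data go back to Kahan [7], and the MST problem is due to Erlebach et al. [3]. For randomized algorithms, the best published bounds on general graphs are $3/2$ and $1+1/\sqrt2$ [10]. Mathwieser and Çela [9] attain $3/2$ on cactus graphs. Recently, Ghasemi Nezhad [4] attained $3/2$ for uniform costs when every block has at most two uncertain non-tree edges. His algorithm stays within the framework of [10] and looks ahead to the next cycle. He also proves lower bounds for water-filling with a constant budget. These do not cover other rules, such as rules with lookahead.

The algorithm of [10] builds on work of Wang and Wong [14] on online vertex cover. For that problem, Tang and Zhang [13] recently proved a randomized lower bound of 2 under edge arrivals, and Lu [8] proved one under vertex arrivals. We know of no reduction that transfers these bounds to spanning trees. There are three obstacles:

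- Two edges compete only while they lie on a common cycle.
- The deleted edge never competes again.
- The intervals of competing edges overlap in a specific way, and the algorithm sees the intervals.

We overcome the last obstacle with Ramsey's theorem, following a tradition that includes Moran, Snir, and Manber [11]. Our Lemma 4 is closest to a lemma of Gravin, Sun, and Tang [5], who construct random sets in which all equally large collections of order statistics have almost the same distribution. We need, in addition, that disjoint collections are conditionally independent.

**Our contribution.** Section 3 describes the valid query sets and notes that ratio 2 is attainable deterministically in every order.

In Section 4 we prove our main result: for arbitrary orders, no randomized algorithm has a ratio below 2. The bound holds with uniform costs, and even if the algorithm is told all weights and only has to verify them. It already holds for edges arriving by *non-increasing* lower limit. With non-uniform costs, the ratio remains 2 when the graph, the intervals, and the order, but not the weights, are announced in advance.

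In Section 5 we settle the sorted order for non-uniform costs. The optimal ratio is $1+\sqrt{(1+\kappa)/2}$, where $\kappa$ is the probability that two independent random seeds coincide. Thus the constants 2 and $1+1/\sqrt2$ are the two ends of one tight curve. The lower bound also applies to the framework of [10] for the original problem. There it holds with uniform costs and for every core procedure, so the lookahead of [4] cannot improve the ratio on general graphs.

Our lower bounds concern algorithms that verify every prefix. We do not improve the lower bound $3/2$ for unrestricted algorithms in the original problem.

## 2. Problem Definition and Notation.

The edges $e_1,e_2,\dots$ of a loopless multigraph arrive one at a time, and $G_t$ is the graph formed by the first $t$ of them. An edge $e$ arrives with a query cost $c_e>0$ and an interval containing its weight $w_e$. The interval is either open, $(L_e,U_e)$, or *trivial*, with $L_e=w_e=U_e$. Costs are *uniform* if they all equal 1. The order is *sorted* if the lower limits $L_e$ are non-decreasing and trivial edges come first in case of ties.

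Given a query set $Q$, an edge is *known* if it is trivial or lies in $Q$. We put $L^Q_e=U^Q_e=w_e$ for known edges, and $L^Q_e=L_e$, $U^Q_e=U_e$ otherwise. A weight vector is *consistent* with $Q$ if it respects all intervals and agrees with $w$ on $Q$. The set $Q$ is *valid* if every $G_t$ has a spanning forest that is minimum for all consistent weights.

In *incremental MST under uncertainty*, an algorithm may query any edge that has arrived. Before the next arrival, its query set must be valid for the sequence seen so far. We write OPT for the minimum cost of a valid set. An algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every input fixed in advance. Our lower bounds hold all the more against an optimum that verifies only the final graph.

The true weights determine a sequence of minimum spanning forests $F_t$, starting with $F_0=\emptyset$. If $F_{t-1}+e_t$ is a forest, it is $F_t$. Otherwise it contains a unique cycle $C_t$, and $F_t=F_{t-1}+e_t-d_t$. Here $d_t$ is a heaviest edge of $C_t$, and in case of ties the latest one. An edge $h\in C_t$ is *$Q$-maximal* if $L^Q_h\ge U^Q_g$ for all $g\in C_t-h$.

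## 3. Structural Insight and a Deterministic Algorithm.

This section adapts the witness set arguments of [3, 10] to arbitrary orders.

**Lemma 1.** *If $C_t$ has a $Q$-maximal edge, then its $Q$-maximal edges are exactly its heaviest edges. A set $Q$ is valid if and only if $d_t$ is $Q$-maximal for every cycle $C_t$.*

*Proof.* The consistent vectors $w'$ form a relatively open box containing $w$. Suppose that $\mu(w')=\max_{g\in C_t}w'_g$ is affine on this box, and let $h$ be heaviest under $w$. Then $\mu(w')-w'_h$ is affine, non-negative, and zero at $w$. It therefore vanishes on the whole box, so $h$ is $Q$-maximal. A $Q$-maximal edge is heaviest and makes $\mu$ affine. This proves the first claim.

If every $d_t$ is $Q$-maximal, then by induction every $F_t$ is minimum for all consistent weights. Conversely, let $Q$ be valid, and assume inductively that $F_{t-1}$ has this property. If $e_t$ closes a cycle, a minimum spanning forest of $G_t$ has weight $w'(F_{t-1}+e_t)-\mu(w')$. By validity, this is the weight of one fixed forest. Hence $\mu$ is affine, $d_t$ is $Q$-maximal, and the induction continues. ∎

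In particular, every algorithm knows $F_t$ before the next edge arrives.

**Lemma 2.** *Suppose $C_t$ has no $Q$-maximal edge, and let $h\in C_t$ maximize $U^Q_h$. Then $h$ is not known. Moreover, every valid set $Q^*$ with $h\notin Q^*$ satisfies $U_g^{Q\cup Q^*}\le L_h$ for all $g\in C_t-h$.*

*Proof.* If $h$ were known, it would be $Q$-maximal. The set $Q\cup Q^*$ is valid, so $d=d_t$ is $(Q\cup Q^*)$-maximal. If $d\ne h$, then $w_d\ge U_h\ge U^Q_d\ge w_d$. Since non-trivial intervals are open, $d$ is then known under $Q$ and is $Q$-maximal, a contradiction. Thus $d=h$, which is the claim. ∎

**Theorem 3.** *Incremental MST under uncertainty has a deterministic 2-competitive algorithm for arbitrary orders and costs.*

*Proof.* We use the local ratio method [1]. Every edge has a residual cost, initially $c_e$. While the current cycle has no $Q$-maximal edge, take $h$ as in Lemma 2 and another edge $g$ of the cycle with $U^Q_g>L_h$. Let $W$ consist of those of $g,h$ that are not known. Subtract the smallest residual cost $\delta$ in $W$ from all edges of $W$, and query one whose residual cost is now zero.

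The algorithm pays at most $2\sum\delta$. By Lemma 2, every valid set meets every $W$ and hence costs at least $\sum\delta$. ∎

## 4. Lower Bound for Arbitrary Orders.

We begin with the intuition. The forest will consist of paths of uncertain edges. In each stage, the paths are put into groups of $m+1$. In each group, $m$ paths are joined and the remaining one is deleted edge by edge. Verifying these deletions requires either the whole deleted path or the whole joined path.

The conflicts form a bipartite graph, so half of the edges suffice in hindsight. An algorithm, however, can spare the deleted path only by querying $m$ others. If it cannot foresee which path will be deleted, it spares almost nothing. Concealing a bipartition by merging components late is a familiar device in online coloring; see, e.g., [6].

The difficulty is that the intervals of the deleted path must lie above those of the joined path. If we use the obvious intervals $(4r,4r+5)$ for $r=0,1,2,\dots$, the parity of $r$ reveals the bipartition. We need numbers that are correctly ordered but do not help to predict the groups.

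### 4.1. Hiding the order.

A *grid* $Y=(Y_1,\dots,Y_n)$ consists of $n$ subsets of $[R]=\{1,\dots,R\}$, each of size $B$, such that all elements of $Y_i$ are smaller than all elements of $Y_{i+1}$. Let $y_i\in Y_i$ be independent and uniform. For a function $\psi:2^{[R]}\to[0,1]$ and $I\subseteq[n]$, define

$$\psi_Y(I)=\mathbb E\,\psi(\{y_i:i\in I\}),\qquad \operatorname{osc}(\psi,Y)=\max_{|I|=|J|}|\psi_Y(I)-\psi_Y(J)|.$$

We use Ramsey's theorem [12] in the following form. For all $k,c,r$ there is an $R$ such that every coloring of the $k$-subsets of $[R]$ with $c$ colors is constant on the $k$-subsets of some $r$-set.

**Lemma 4.** *For all $n$ and $\varepsilon>0$ there are $B$, $R$, and a finite non-empty list $\mathcal Y$ of grids with the following property. For every $\psi$, the average of $\operatorname{osc}(\psi,Y)$ over $Y\in\mathcal Y$ is at most $\varepsilon$.*

*Proof.* Choose $B$ with $2n2^n/\sqrt B\le\varepsilon/2$. We first show that, for $R$ large in terms of $n$ and $B$, every *random* function $\psi$ admits a fixed grid $Y$ with $\mathbb E\operatorname{osc}(\psi,Y)\le\varepsilon/2$.

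For $1\le k<n$, color each set $Z=\{z_1<\dots<z_{k+1}\}\subseteq[R]$ with the vector

$$\Big(\big\lfloor B\cdot\mathbb E[\psi(Z-z_j)\,\psi(Z-z_{j+1})]\big\rfloor\Big)_{j=1,\dots,k}.$$

There are at most $(B+1)^n$ colors. Applying Ramsey's theorem once for each $k$ gives a set of $nB$ integers on whose subsets the color depends only on $k$. Cut this set into $n$ consecutive blocks to obtain $Y$.

Call $I,J\subseteq[n]$ *adjacent* if $I=K\cup\{i\}$ and $J=K\cup\{i+1\}$ with $i,i+1\notin K$. For such a pair, fix a set $P$ with one element from each $Y_k$, $k\in K$. For $z\in Y_i\cup Y_{i+1}$, put $v_z=\psi(P+z)$.

Any two such numbers $z\ne z'$ are consecutive in $P+z+z'$, and their positions depend only on $K$ and $i$. Hence there is a $\gamma\ge0$ with $\gamma\le\mathbb E[v_zv_{z'}]\le\gamma+1/B$ for all $z\ne z'$. Let $\sigma_z=1$ on $Y_i$ and $\sigma_z=-1$ on $Y_{i+1}$. As the signs sum to zero,

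$$\mathbb E\Big(\sum_z\sigma_zv_z\Big)^2=\sum_{z,z'}\sigma_z\sigma_{z'}\big(\mathbb E[v_zv_{z'}]-\gamma\big)\le 2B+2B^2\cdot\frac1B=4B.$$

The two summands bound the diagonal terms and the remaining terms with equal signs. Terms with opposite signs are non-positive. It follows that $\mathbb E|\frac1B\sum_z\sigma_zv_z|\le2/\sqrt B$, and averaging over $P$ gives

$$\mathbb E|\psi_Y(I)-\psi_Y(J)|\le 2/\sqrt B.$$

Any two sets of equal size are connected by a sequence of distinct adjacent pairs. There are at most $n2^n$ adjacent pairs in total. Thus $\mathbb E\operatorname{osc}(\psi,Y)\le\varepsilon/2$.

Now consider the finite zero-sum game in which one player picks a grid, the other picks a $\{0,1\}$-valued function, and the payoff is $\operatorname{osc}$. By the minimax theorem, some distribution on grids has expected payoff at most $\varepsilon/2$ against every such function. Since $\operatorname{osc}$ is convex in $\psi$, the same holds for $[0,1]$-valued functions. As $\operatorname{osc}\le1$, a sufficiently close rational distribution has expected payoff at most $\varepsilon$. We write it as a list with repetitions. ∎

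### 4.2. The instance.

Fix an integer $q\ge2$, let $m=q^2$, and choose $S$ with $(m/(m+1))^S\le1/q$.

*The template.* Take a complete $(m+1)$-ary tree with leaves on level 0 and root on level $S$. The children of a node $v$ are $v_0,\dots,v_m$. The root has rank 0, and we set $r(v_0)=r(v)+1$ and $r(v_i)=r(v)$ for $i\ge1$. Put $\Lambda(x)=\{x\}$ for a leaf $x$, and $\Lambda(v)=\Lambda(v_1)\cup\dots\cup\Lambda(v_m)$ for an inner node. If $v$ is on level $s$, then $\Lambda(v)$ consists of $m^s$ leaves of rank $r(v)$.

Every leaf $x$ has three symbols $\mathsf L_x,\mathsf w_x,\mathsf U_x$, with keys $4r(x)$, $4r(x)+2$, and $4r(x)+5$, respectively. We identify the $n=3(m+1)^S$ symbols with $1,\dots,n$ in order of their keys, breaking ties arbitrarily. Let $I(v)\subseteq[n]$ be the set of symbols of the leaves in $\Lambda(v)$. The keys give two properties.

- **(a)** The lowest, middle, and highest third of $I(v)$ consist of its $\mathsf L$-, $\mathsf w$-, and $\mathsf U$-symbols, respectively.
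- **(b)** If $x\in\Lambda(v_0)$ and $x'\in\Lambda(v)$, then $\mathsf w_{x'}<\mathsf L_x<\mathsf U_{x'}<\mathsf w_x$.

Take $\mathcal Y$ from Lemma 4 with $\varepsilon=1/q$. For each entry $Y$ of $\mathcal Y$, list all $B^n$ maps $\varphi:[n]\to[R]$ with $\varphi(i)\in Y_i$. Let $\Phi$ be the concatenation of these lists, with repeated entries treated as distinct. Each $\varphi$ is strictly increasing. A *slot* is a pair $(\varphi,v)$ of an entry of $\Phi$ and a node. Its level is that of $v$, and its *profile* is the set $\varphi(I(v))$.

*Stage 0.* For every slot $(\varphi,x)$ on level 0, insert an edge between two new vertices. It has cost 1, interval $(\varphi(\mathsf L_x),\varphi(\mathsf U_x))$, and weight $\varphi(\mathsf w_x)$. These $N=|\Phi|(m+1)^S$ edges are the only uncertain ones. All later edges are trivial and have weight zero.

A *chain* is a component of the current forest that becomes a path when its zero edges are contracted. We identify it with this path. Its *profile* is the set of lower limits, weights, and upper limits of its uncertain edges. After stage $s$, the following invariant will hold.

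> Every component is a chain with $m^s$ edges. Its profile has $3m^s$ elements, whose three thirds are its lower limits, its weights, and its upper limits. Every profile occurs equally often among the chains and among the slots on level $s$.

This is true for $s=0$.

*Stage $s=1,\dots,S$.* Independently for each profile, choose a uniformly random bijection between the chains with this profile and the slots on level $s-1$ with this profile. Then process the slots $(\varphi,v)$ on level $s$ in a fixed order. Let $K_i$ be the chain assigned to $(\varphi,v_i)$.

1. Join $K_1,\dots,K_m$ end to end by zero edges. Call the resulting chain $K$ and its ends $z_0,z_1$.
2. Let $p_0,\dots,p_\ell$ be the vertices of $K_0$ in order, where $\ell=m^{s-1}$. For $j=0,\dots,\ell$, insert a zero edge between $p_j$ and $z_{j\bmod2}$.

A zero edge at a contracted vertex may use any of its original vertices. Repeated eviction from a path by light edges also appears in a sorting reduction in [2].

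By the invariant and (a), the lower limits of $K_i$ are the images under $\varphi$ of the $\mathsf L$-symbols in $I(v_i)$, and likewise for weights and upper limits. Hence (b) gives

$$w_e<L_f<U_e<w_f\qquad\text{for all }f\in K_0,\ e\in K. \tag{1}$$

No cycle is closed in step 1 or for $j=0$. For $j\ge1$, the new edge closes a cycle consisting of $p_{j-1}p_j$, all of $K$, and zero edges. By (1), the edge $p_{j-1}p_j$ is deleted. In the end, all vertices of $K_0$ are contracted into the ends of $K$. The profile of $K$ is $\varphi(I(v))$, so the invariant holds again.

Lemma 1 and (1) yield the following.

**Observation 5.** *A query set is valid if and only if, for every deletion of an edge $f\in K_0$ so far, it contains $f$ or all edges of the corresponding chain $K$.*

### 4.3. Analysis.

**Lemma 6.** *Every outcome of the construction has $\mathrm{OPT}\le N/2$.*

*Proof.* Color the final chains red, and go backwards through the stages using the colors red and blue. Give $K_1,\dots,K_m$ the color of $K$, and give $K_0$ the other color. All chains containing a given uncertain edge receive the same color, so this colors the $N$ edges. By Observation 5, each color class is valid. ∎

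Now fix a deterministic algorithm, which may know the construction and all weights. Fix a stage $s\ge1$ and everything that happened before it. For a chain $K'$, let $u(K')$ be the fraction of its edges that are unqueried at the start of the stage. For a slot on level $s$, write $u_i=u(K_i)$ and $T=u_1+\dots+u_m$.

**Lemma 7.** *For a uniformly random slot on level $s$ and the random bijections of stage $s$,*

$$\mathbb E\big[u_0\cdot\mathbf 1\{T<q\}\big]\le 3/q.$$

*Proof.* Let $\psi(P)$ be the average of $u$ over the chains with profile $P$, and let $\psi(P)=0$ if there are none. Let $(\varphi,v)$ be the random slot. Condition on $v$ and on the grid $Y$ from which $\varphi$ is taken.

The sets $I(v_0),\dots,I(v_m)$ are disjoint. Therefore the profiles $P_i=\varphi(I(v_i))$ are independent and pairwise distinct. Distinct profiles use independent bijections. Thus, given $\varphi$, the chains $K_i$ are independent, and $K_i$ is uniform among the chains with profile $P_i$. Consequently, given only $v$ and $Y$, the variables $u_0,\dots,u_m$ are independent with means $\beta_i=\psi_Y(I(v_i))$.

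Let $\beta=\beta_1+\dots+\beta_m$. Then $T$ has mean $\beta$ and variance at most $\beta$. If $\beta\ge2q$, Chebyshev's inequality gives $\Pr[T<q]\le4/\beta$. So $\beta\Pr[T<q]\le2q$ for every value of $\beta$. The sets $I(v_i)$ have equal size, so $\beta_0\le\beta/m+\operatorname{osc}(\psi,Y)$. The conditional expectation is therefore

$$\beta_0\Pr[T<q]\le\frac{2q}{m}+\operatorname{osc}(\psi,Y)=\frac2q+\operatorname{osc}(\psi,Y).$$

The grid $Y$ is uniform in $\mathcal Y$, and $\psi$ does not depend on the chosen slot. Lemma 4 completes the proof. ∎

**Lemma 8.** *In expectation, the algorithm leaves at most $5N/q$ uncertain edges unqueried.*

*Proof.* Consider a slot in stage $s$, with $\ell=m^{s-1}$. Let $a$ be the number of edges of $K_0$ that are unqueried at the end of the stage. Let $b$ be the number of edges of $K$ that are first queried during the stage.

Clearly $a\le\ell u_0$. If $a>0$, Observation 5 forces all of $K$ to be queried, so $b=\ell T$. If also $T\ge q$, then $a\le\ell\le b/q$. In every case,

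$$a\le b/q+\ell\,u_0\,\mathbf 1\{T<q\}. \tag{2}$$

We sum (2) over all stages and slots. The values $b$ sum to at most $N$, since each edge is first queried at most once. The values $\ell$ are not random, and they sum to the number of deleted edges, which is at most $N$. By Lemma 7, at most $N/q+3N/q$ deleted edges remain unqueried in expectation. The number of edges that are never deleted is $N(m/(m+1))^S\le N/q$. ∎

**Theorem 9.** *For arbitrary orders, no randomized algorithm for incremental MST under uncertainty has competitive ratio less than 2. This holds for uniform costs, even if the algorithm is told all weights, the uncertain edges arrive first, and all other edges are trivial with weight zero.*

*Proof.* Lemma 8 holds for every value of the algorithm's random seed. Hence some fixed outcome of the construction has expected cost at least $(1-5/q)N$. By Lemma 6, the ratio is at least $2-10/q$, and $q$ is arbitrary. ∎

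An additive constant does not help, since repeating $\mathcal Y$ makes $N$ arbitrarily large. The order within stage 0 is irrelevant. We may therefore take the whole sequence to have non-increasing lower limits, or to be the concatenation of two sorted sequences.

**Corollary 10.** *With non-uniform costs, the lower bound 2 also holds if the graph, intervals, costs, and arrival order are announced in advance, and only the weights are hidden.*

*Proof.* The vertex set and the number of zero edges are not random. Replace each zero edge by a batch containing one edge for every pair of vertices, in a fixed order. These edges have interval $(-1,R+2)$. The intended edge has weight 0, and the others have weight $R+1$. All new edges get the same cost, with total cost 1. Now only the weights are random.

The forest edges of weight at most $R$ evolve as before and close the same cycles. Every other cycle contains an edge of weight $R+1$, which is maximal once the new edges are queried. Hence $\mathrm{OPT}\le N/2+1$. An algorithm for the new instance can be simulated on the old one, because the arrival of a zero edge determines all answers in its batch. So Lemma 8 still applies. ∎

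## 5. Sorted Orders.

We regard a randomized algorithm as a deterministic one with a real-valued seed $\xi$, whose distribution does not depend on the input. Its *collision probability* is $\kappa=\Pr[\xi=\xi']$, where $\xi'$ is an independent copy. Thus $\kappa=2^{-k}$ for $k$ fair bits, and $\kappa=0$ for a uniform number in $[0,1]$.

### 5.1. Lower bound.

One expensive edge competes with many cheap ones, as in the examples for constant budgets in [4]. A related trade-off gives the bound $1+1/\sqrt2$ for vertex cover with two alternations in [14]. To defeat lookahead, we add switches that conceal how many cheap edges take part.

Let $M$ be a positive integer and $D=9M+3$. The vertices are $u,v,x_1,\dots,x_{3M}$, and the edges are as follows.

| edge | ends | interval | cost | weight |
|---|---|---|---|---|
| $a$ | $uv$ | $(0,D)$ | $M$ | $1$ or $D-\frac12$ |
| $g_i$ | $ux_i$ | $(0,D+2)$ | $1/(9M)$ | $D+1$ |
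| $r_i$ | $vx_i$ | $(3i,D+4)$ | $1/(9M)$ | $3i+2$ or $D+3$ |
| $s_i$ | $ux_i$ | $(3i+1,D+4)$ | $1/(9M)$ | $D+3$ or $3i+2$ |
| $f_i$ | $ux_i$ | $(3i+2,D+4)$ | $1$ | $D+3$ |

The edge $a$ and all $g_i$ arrive first. Then round $i=1,\dots,3M$ brings $r_i,s_i,f_i$. This order is sorted, and the graph is series-parallel. Exactly one of $r_i,s_i$ has weight $3i+2$. Switch $i$ is *on* if this edge is $r_i$, and *off* otherwise.

Let $Z$ consist of all $g_i,r_i,s_i$. It has cost 1.

- If switch $i$ is off, round $i$ deletes $r_i,g_i,f_i$ in this order, and $Z$ verifies all three deletions.
- If it is on, the round deletes $g_i,s_i,f_i$, and $Z$ verifies the first two deletions. The last cycle is $\{f_i,r_i,a\}$ and requires a query to $f_i$ or $a$.

**Theorem 11.** *For sorted orders and non-uniform costs, every algorithm whose seed has collision probability $\kappa$ has competitive ratio at least $1+\sqrt{(1+\kappa)/2}$. This holds even if everything except the weights is announced in advance.*

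*Proof.* Let the algorithm be $(1+\alpha)$-competitive. We may assume $1/2\le\alpha\le1$.

In realization $\mathcal R_0$, all switches are on and $w_a=1$. The set $Z+a$ is valid, so $\mathrm{OPT}\le M+1$. Let $\theta$ be the first round $i\le2M$ by whose end the algorithm has queried $a$ on $\mathcal R_0$. Put $\theta=2M+1$ if there is no such round. The algorithm queries $f_1,\dots,f_{\theta-1}$, and in addition either $a$ or at least $M$ further edges $f_i$. Hence $M+\mathbb E\theta-1\le(1+\alpha)(M+1)$, which gives

$$\mathbb E\theta\le\alpha M+3. \tag{3}$$

For $1\le j\le2M$, realization $\mathcal R_j$ has exactly the first $j$ switches on and $w_a=D-\frac12$. This weight lies inside the interval of every $f_i$, so every valid set contains $f_1,\dots,f_j$. Together with $Z$ these edges suffice, and $\mathrm{OPT}\le j+1$.

Until $a$ is queried or round $j$ ends, the algorithm cannot distinguish $\mathcal R_j$ from $\mathcal R_0$. Thus it queries $a$ whenever $\theta\le j$. We obtain $j+M\Pr[\theta\le j]\le(1+\alpha)(j+1)$, and so

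$$\Pr[\theta\le j]\le(\alpha j+2)/M. \tag{4}$$

As $\alpha\ge1/2$, inequality (4) also holds for $j=2M+1$.

Let $\theta'$ be an independent copy of $\theta$. Equal seeds give equal values, so $\Pr[\theta'=\theta]\ge\kappa$. By symmetry, (4), and (3),

$$\frac{1+\kappa}2\le\Pr[\theta'\le\theta]\le\frac{\alpha\,\mathbb E\theta+2}{M}\le\alpha^2+\frac5M.$$

The claim follows as $M\to\infty$. ∎

We now turn to the algorithm FRAMEWORK of [10]. It starts from a tree that is minimum for both the lower and the upper limits, and inserts the other edges in sorted order. For an inserted edge $f$, a procedure CORE queries either $f$ or *all* edges $g$ of the initial tree that lie on the cycle and have $U_g>L_f$. Further edges of the cycle are then queried by decreasing upper limit until a maximal edge is known.

**Corollary 12.** *Let CORE depend arbitrarily on the whole uncertainty graph, on all previous answers, and on a seed with collision probability $\kappa$. For the original MST problem under uncertainty, FRAMEWORK has ratio at least $1+\sqrt{(1+\kappa)/2}\ge1+1/\sqrt2$, even on series-parallel graphs with uniform costs.*

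*Proof.* Replace $a$ by a path of $9M^2$ copies and each $f_i$ by $9M$ parallel copies. Give every edge cost 1. The path and the edges $g_i$ form the unique minimum tree for both the lower and the upper limits.

CORE queries either the whole path or none of it. No path edge is queried outside CORE. Indeed, all other edges on a cycle have larger upper limits, and once they are known, one of them has weight above $D$ and is maximal. So the path behaves like the single edge $a$. After dividing all costs by $9M$, the proof of Theorem 11 applies unchanged. ∎

### 5.2. A matching algorithm.

We use the water-filling rule and charging argument of [10], which derive from [14], with two changes. We dispense with preprocessing, which needs the whole graph. We also adapt the threshold to the available seed.

Let $H$ be the distribution function of $\xi$. Put $b=H(\xi)$ and $\alpha=\sqrt{(1+\kappa)/2}$. Then

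$$\Pr[b\le y]\le y\quad\text{for }y\in[0,1],\qquad \mathbb Eb=\Pr[\xi'\le\xi]=\alpha^2. \tag{5}$$

Call an arriving edge $f$ *contested* if it is non-trivial, closes a cycle $C$, and all $g\in C-f$ have $w_g<U_f$. For a contested edge $f$, let $X(f)$ consist of the non-trivial edges $g\in C-f$ that have $U_g>L_f$ and were not contested on their own arrival. Every edge has a potential $y_g$, initially zero.

**Algorithm 1** SORTED (an edge $f$ arrives and closes the cycle $C$)

1. While $C$ has no $Q$-maximal edge and some $h\ne f$ maximizes $U^Q$ on $C$, query $h$.
2. If $f$ is contested:
   - choose the largest $\tau_f\le1$ with $\sum_{g\in X(f)}c_g\max\{0,\tau_f-y_g\}\le\alpha c_f$;
   - set $y_g:=\max\{y_g,\tau_f\}$ for all $g\in X(f)$;
   - query $X(f)$ if $b\le\tau_f$, and query $f$ otherwise.
3. While $C$ has no $Q$-maximal edge, query an edge maximizing $U^Q$ on $C$.

The test in step 2 needs no further queries. If an edge other than $f$ is $Q$-maximal after step 1, its weight is at least $U_f$, and $f$ is not contested. Otherwise $f$ is $Q$-maximal or is the unique maximizer of $U^Q$. In both cases it is contested, provided it is non-trivial.

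**Lemma 13.** *Let the order be sorted and let $Q^*$ be valid. For every contested edge $f$, the set $Q^*$ contains $f$ or all of $X(f)$. It also contains every edge queried in steps 1 and 3.*

*Proof.* Let $f\notin Q^*$ be contested. No other edge of $C$ can be $Q^*$-maximal, since its weight is below $U_f$. By Lemma 1, $f$ is deleted and is $Q^*$-maximal, which forces $X(f)\subseteq Q^*$. Applied to the algorithm's own query set, this argument also shows that a contested edge is queried unless it is deleted at once.

Let $h$ be queried in step 1 or 3. If $h\ne f$, the sorted order gives $w_f>L_h$, and Lemma 2 yields $h\in Q^*$. If $h=f$, then $f$ is contested and $X(f)$ was queried in step 2. All edges $g\in C-f$ with $U_g>L_f$ are therefore known. Since $f$ is not $Q$-maximal, one of them has $w_g>L_f$, and Lemma 2 applies again. ∎

**Theorem 14.** *For sorted orders, non-uniform costs, and every seed distribution with collision probability $\kappa$, SORTED has competitive ratio $1+\sqrt{(1+\kappa)/2}$. This is best possible.*

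*Proof.* Fix an input and an optimal set $Q^*$. Let $Q^*_1$ be its contested edges, and let $Q^*_2=Q^*\setminus Q^*_1$. The cycles depend only on the input, so the levels $\tau_f$ and the potentials do not depend on $b$. By Lemma 13, it suffices to bound the queries outside $Q^*$ in step 2.

A non-contested edge $g\notin Q^*$ is queried only if $b$ is at most its final potential $y_g$. By (5), this has probability at most $y_g$. Only edges $f\in Q^*_1$ raise such potentials, and each raises $\sum_gc_gy_g$ by at most $\alpha c_f$. These queries thus cost at most $\alpha\,c(Q^*_1)$ in expectation.

A contested edge $f\notin Q^*$ is queried with probability $\Pr[b>\tau_f]$. If this is positive, then $\tau_f<1$ and the constraint in step 2 is tight. Let $y_g^-$ and $y_g^+$ be the potentials before and after the update. Since $y_g^+=\tau_f$ whenever $y_g^+>y_g^-$,

$$c_f\Pr[b>\tau_f]=\frac1\alpha\sum_{g\in X(f)}c_g(y_g^+-y_g^-)\Pr[b>\tau_f]\le\frac1\alpha\sum_{g\in X(f)}c_g\int_{y_g^-}^{y_g^+}\Pr[b>z]\,dz.$$

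Here $X(f)\subseteq Q^*_2$. For a fixed edge $g$, the ranges of integration for different $f$ do not overlap. Summing over $f$ and using (5) gives at most $c(Q^*_2)\,\mathbb Eb/\alpha=\alpha\,c(Q^*_2)$.

The total expected cost is at most $(1+\alpha)\,c(Q^*)$. Theorem 11 gives the matching lower bound. ∎
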